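# Continuity of Trajectories and Adjoint Vectors With Respect to Delays at a Unique Normal Extremal: a Short Proof by Relaxation and Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonalli, Hérissé and Trélat justified numerical continuation on the delays by a theorem on the dependence of Pontryagin extremals on constant state and control delays. We give a short proof which uses no needle-like variations, no Pontryagin cones and no conic implicit function theorem. The control and its delayed value enter additively, the data are compact, and admissible processes are uniformly bounded. The reference problem has convex extended velocity sets and a unique solution, whose extremal lift is unique and normal. If the final time is free, we also assume that optimal controls are continuous at the final time and one control delay earlier, and that the reference final time differs from the control delay. Then nearby problems are controllable, the lifts of their solutions are normal, and final times, trajectories and adjoint vectors converge. At zero delay this gives every conclusion of the original theorem except the almost everywhere convergence of the controls, which we show to be false and replace by correct statements. Two further examples show that the restrictions made at a positive control delay cannot be dropped.

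## 1. Introduction

### 1.1. Delayed Optimal Control Problems

Fix $\Delta>0$, a control set $\Omega\subseteq\mathbb R^m$, a target $M\subseteq\mathbb R^n$, a continuous history $\phi^1:[-\Delta,0]\to\mathbb R^n$ and a measurable history $\phi^2:[-\Delta,0)\to\Omega$. Given delays $\tau=(\tau^1,\tau^2)\in[0,\Delta]^2$ and an arc $x$, write $z(t)=(x(t),x(t-\tau^1))$. We study the system

$$\dot x(t)=f_1(t,z(t),u(t))+f_2(t,z(t),u(t-\tau^2)),\qquad u(t)\in\Omega,\quad t\in[0,T],\tag{1}$$

with $x=\phi^1$ on $[-\Delta,0]$ and $u=\phi^2$ on $[-\Delta,0)$, and the cost

$$\int_0^T\Big(f_1^0(t,z(t),u(t))+f_2^0(t,z(t),u(t-\tau^2))\Big)\,dt.\tag{2}$$

The maps $\tilde f_i=(f_i,f_i^0)$ and their first derivatives with respect to $z=(x,y)$ are jointly continuous. The problem is called *affine* if both $\tilde f_i$ are affine in the control.

A process $(T,x,u)$ is *admissible* if $x(T)\in M$. Problem $(\mathbf{OCP})_\tau$ asks for an admissible process of least cost, and it is *controllable* if an admissible process exists. The final time is either fixed, independently of $\tau$, or free. In the free case we allow $T=0$, which matters only if $\phi^1(0)\in M$. This convention is implicit in the compactness argument of [1].

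### 1.2. Extremals of $(\mathbf{OCP})_\tau$

The Maximum Principle with delays goes back to [2], and recent versions are in [3, 4]. Given a process, an arc $p$ and a number $p^0\le0$, set

$$h_i(t,w)=\langle p(t),f_i(t,z(t),w)\rangle+p^0f_i^0(t,z(t),w),$$

$$H(t)=h_1(t,u(t))+h_2(t,u(t-\tau^2)),\qquad K(t,w)=h_1(t,w)+\mathbf 1_{\{t+\tau^2\le T\}}\,h_2(t+\tau^2,w).$$

Let $H_x(t)$ and $H_y(t)$ be obtained from $H(t)$ by replacing each $\tilde f_i$ with $\partial_x\tilde f_i$ and $\partial_y\tilde f_i$, respectively. As in [1], a pair $(p,p^0)\ne0$ is an *extremal lift* of the process if

$$p(t)=p(T)+\int_t^TH_x(s)\,ds+\int_{\min(t+\tau^1,T)}^TH_y(s)\,ds\qquad\text{on }[0,T],\tag{3}$$

$$K(t,u(t))=\max_{w\in\Omega}K(t,w)\qquad\text{a.e. on }[0,T],\tag{4}$$

and, when the final time is free,

$$H(T)=0.\tag{5}$$

The lift is *normal* if $p^0<0$ and *abnormal* otherwise.

### 1.3. Continuation on the Delays

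A shooting method for (1)–(5) needs a good guess of the whole function $p$. Bonalli, Hérissé and Trélat obtain one by starting from the problem without delays and increasing $\tau$ in small steps. This requires $p$ to depend continuously on $\tau$. They first treated control-affine systems with quadratic cost and unconstrained controls [5], and then the present setting [1, Theorem 2.1].

The proof in [1] follows a scheme developed for regularization problems in [6, 7]. It builds needle-like variations with delays and proves a conic implicit function theorem for maps that are strictly differentiable only almost everywhere. It then selects converging families of Lebesgue points and deduces the convergence of the Pontryagin cones. The later article [8] keeps this method, and for positive control delays it restricts the result to affine problems with fixed final time. We know of no other proof.

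### 1.4. Main Contribution and Paper Structure

We pass to the limit directly in (3) and (4). The limit is an extremal for a relaxed control, and the difficulty is to recognize it as a lift of the ordinary optimal control. In [1], this kind of identification rests on extra hypotheses: convexity of a set involving the derivatives of the dynamics, or extremality of the controls. We show that it already follows from the uniqueness of the solution and the convexity of the velocity sets (Lemma A.5). Condition (5) passes to the limit because $H(T)$ can be written without the control.

The other ingredients are classical. Relaxed controls, including those for additively coupled delays, and controllability by chattering and a fixed point argument are in the books of Warga [9] and Gamkrelidze [10]. Controllability of perturbed systems without delays is studied in [11]. Normalizing multipliers before taking limits is standard and is also done in [1]. Lemma A.5 is proved by a difference quotient argument in the manner of Danskin [12], although we have not found its statement in the literature.

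The theorem of [1] cannot be proved exactly as printed. Its claim that the controls converge almost everywhere is false. Its extension to a positive control delay needs an adapted convexity assumption and fails in one borderline case. We prove all the rest, under weaker hypotheses.

Section 2 states the result and compares it with [1]. Section 3 gives the counterexamples. The proof is in the appendices and is independent of Section 3.

## 2. Convergence Theorem for $(\mathbf{OCP})_\tau$

### 2.1. Main Result

The delays range over a set $\mathcal D\subseteq[0,\Delta]^2$, and $\bar\tau\in\mathcal D$ is fixed.

**Common assumptions:**

- $(A_1)$ $\Omega$ is compact and convex, and $M$ is compact.
- $(A_2)$ $(\mathbf{OCP})_{\bar\tau}$ has exactly one solution $(\bar T,\bar x,\bar u)$, and $\bar T>0$.
- $(A_3)$ Up to a positive factor, this solution has exactly one extremal lift, which is normal. We denote it by $(\bar p,-1)$.
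- $(A_4)$ There is $b>0$ such that, for all $\tau\in\mathcal D$, every admissible process satisfies $T\le b$ and $|x|\le b$ on $[-\Delta,T]$.

**In case of free final time:**

- $(A_5)$ For every $\tau\in\mathcal D$ and every solution $(T,x,u)$ of $(\mathbf{OCP})_\tau$, the control $u$ is continuous at $T$ and at $T-\tau^2$. Moreover, $\bar T\ne\bar\tau^2$.

**Convexity.** For $0\le t\le T\le b$, let $\Theta=(t+\tau^2\mathbb Z)\cap[0,T]$ be the finite set of times linked to $t$ by the control delay. For $\mathbf z=(z_s)_{s\in\Theta}$ and $\mathbf w=(w_s)_{s\in\Theta}\in\Omega^\Theta$, put

$$G(\mathbf z,\mathbf w)=\Big(\tilde f_1(s,z_s,w_s)+\tilde f_2(s,z_s,w_{s-\tau^2})\Big)_{s\in\Theta},$$

where $w_s=\phi^2(s)$ for $s<0$. Let $N$ be the cone $(\{0\}\times[0,\infty))^\Theta\subset(\mathbb R^{n}\times\mathbb R)^\Theta$.

- $(V_\tau)$ The set $G(\mathbf z,\Omega^\Theta)+N$ is convex for all $t$, $T$ and $\mathbf z$.

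If $\tau^2=0$, then $\Theta=\{t\}$ and $(V_\tau)$ is the usual Filippov condition [13], namely the convexity of

$$\big\{\tilde f_1(t,z,w)+\tilde f_2(t,z,w)+(0,\gamma):\ w\in\Omega,\ \gamma\ge0\big\}.\tag{6}$$

If $\tau^2>0$, it is the same condition for Guinn's reduced system [14], which [1] identifies as the natural one for control delays. Affine problems satisfy $(V_\tau)$ for every $\tau$.

In the statement, arcs are extended beyond their final time by their final value, and controls by a constant.

**Theorem 2.1.** *Assume $(A_1)$–$(A_4)$, $(V_{\bar\tau})$ and, if the final time is free, $(A_5)$. For every $\tau\in\mathcal D$ close enough to $\bar\tau$:*

1. *$(\mathbf{OCP})_\tau$ is controllable, and it has a solution if $(V_\tau)$ holds.*
2. *Every extremal lift of every solution of $(\mathbf{OCP})_\tau$ is normal.*

*Let $\tau_k\to\bar\tau$ in $\mathcal D$, let $(T_k,x_k,u_k)$ be any solution of $(\mathbf{OCP})_{\tau_k}$, and let $(p_k,-1)$ be any lift of it. Then, on $[0,\bar T]$:*

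3. *$T_k\to\bar T$, $x_k\to\bar x$ and $p_k\to\bar p$ uniformly, and $\dot x_k\to\dot{\bar x}$ weakly star in $L^\infty$.*
4. *$u_k(t)\to\bar u(t)$ at almost every $t$ for which the maximum in (4), computed for $(\bar p,-1)$, is attained at a single point.*
5. *If the problem is affine, $u_k\to\bar u$ weakly star in $L^\infty$. If in addition $\bar u$ takes its values at extreme points of $\Omega$, then $u_k\to\bar u$ in $L^1$, hence almost everywhere along a subsequence.*

### 2.2. Relation With the Original Statement

Theorem 2.1 of [1] assumes $(A_1)$–$(A_4)$ at $\bar\tau=0$ and considers two situations.

*Pure state delays.* Here $\tilde f_2=0$ and $\tau^2=0$, and the further hypotheses are:

- $(B_1)$ Optimal controls are continuous.
- $(B_2)$ The set of vectors $(f_1,f_1^0+\gamma,\partial_z\tilde f_1)(t,z,w)$, with $w\in\Omega$ and $\gamma\ge0$, is convex.

*State and control delays.* Here either the problem is affine or every controllable $(\mathbf{OCP})_\tau$ is assumed to have a solution. The further hypotheses are:

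- $(C_1)$ Optimal controls take their values at extreme points of $\Omega$ and are continuous at $T$ and $T-\tau^i$.
- $(C_2)$ The data are locally Lipschitz in the controls.
- $(C_3)$ The set (6) is convex, and so is its analogue with two independent control values.

The conclusions are the existence of solutions for small delays, items 2 and 3 and, in the second situation, the almost everywhere convergence of the controls. A last clause asserts the same at any $\bar\tau$ to which the assumptions are extended. The extension is not spelled out.

**Corollary 2.2.** *Under the hypotheses of [1, Theorem 2.1], all its conclusions at $\bar\tau=0$ hold, except the almost everywhere convergence of the controls. They also hold at any $\bar\tau$ with $\bar\tau^2=0$ at which $(A_2)$ and $(A_3)$ are satisfied. If $\bar\tau^2>0$, the same is true provided that $(C_3)$ is extended as $(V_{\bar\tau})$ and, for a free final time, $\bar T\neq\bar\tau^2$.*

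*Proof.* In the first situation take $\mathcal D=[0,\Delta]\times\{0\}$. Then $(B_1)$ gives $(A_5)$, and $(B_2)$ gives every $(V_\tau)$ by projection. In the second take $\mathcal D=[0,\Delta]^2$. Then $(C_1)$ gives the continuity in $(A_5)$, and $(C_3)$ gives $(V_{\bar\tau})$ when $\bar\tau^2=0$. In both situations existence follows from item 1. ∎

Assumption $(C_2)$, the derivatives in $(B_2)$ and the extremality in $(C_1)$ are not used in this corollary.

**Remark 2.3.** Suppose that $M$ is a $C^1$ submanifold and that lifts must also satisfy $p(T)\perp T_{x(T)}M$, as in [8]. Theorem 2.1 still holds. Write $M=\{g=0\}$ near $\bar x(\bar T)$, with $g$ a submersion. In Section A.2.1, replace $x-\bar x(\bar T)$ by $g(x)$ and $Q$ by $dg(\bar x(\bar T))\,Q$, so that the covector $\psi$ found there is orthogonal to $M$. In Section A.2.4, orthogonality passes to the limit.

## 3. Examples

The four examples below satisfy $(A_1)$–$(A_4)$ and $(C_1)$–$(C_3)$, and have a solution for every $\tau\in[0,\Delta]^2$.

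### 3.1. Common Setting

Take $\Omega=\{u\in\mathbb R^2:u_1^2\le u_2\le1\}$, whose extreme points are its points on the parabola $u_2=u_1^2$. Let $e(t)=t(1-t)$ on $[0,1]$ and $e=0$ elsewhere, and consider

$$\dot x_1=1+e(t-2)u_1,\qquad\dot x_2=\big(e(t)+e(t-3)\big)u_1,\qquad\phi^1(t)=(t,0),\quad\phi^2=0.$$

On $[0,1]$ we have $x_1(t)-x_1(t-\tau^1)=\tau^1$, so the cost can depend on the delay.

Choose measurable functions $\omega_s:[0,1]\to[-1,1]$, for $s\in[0,\Delta]$, such that $r(t,s)=\int_0^te\,\omega_s$ is continuous. The graph $Z$ of $r$ is closed in $\mathbb R^3$. By Whitney's classical result on closed sets, it is the zero set of a smooth function $\Lambda\ge0$. The running cost is

$$e(t)\,\Lambda(t,x_1-y_1,x_2)+(t-1)_+\,u_2+P,$$

with $P\ge0$ specified below. Unless stated otherwise, $\Delta=1$, the final time is fixed at $4$, and $M$ is the closed ball of radius $5$, which contains every endpoint. The first two terms of the cost vanish exactly when

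$$u_1=\omega_{\tau^1}\ \text{ on }[0,1],\qquad u=0\ \text{ after time }1.\tag{7}$$

Along the solutions found below $\Lambda$ vanishes on $[0,1]$, and hence so does its gradient. Adjoint vectors are therefore constant. Testing (4) with $w=(\delta,\delta^2)$, $\delta\to0^\pm$, on $(2,3)$ and on $(3,4)$ gives $p_1=p_2=0$. The pair $(0,-1)$ is a lift, so $(A_3)$ holds in the fixed-time examples.

The dynamics are affine in $u_1$ and independent of $u_2$. If $P=0$ or $P=u_2-u_1^2$, the minimum of the running cost over $u_2$ is convex in $u_1$, so $(C_3)$ and every $(V_\tau)$ hold.

### 3.2. The Controls Need Not Converge Almost Everywhere

**Example 3.1 (no subsequence converges).** Take $\bar\tau=0$, $P=u_2-u_1^2$, $\omega_0=0$ and $\omega_s(t)=\sin(t/s)$. For each $\tau$, the unique optimal control is given by (7) and $u_2=u_1^2$, so $(C_1)$ holds. We have $\bar u=0$, whereas $\int_0^1u_1^2\,dt\to1/2$ as $\tau^1\to0^+$. Hence the controls do not converge to $\bar u$ almost everywhere along any such sequence of delays.

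**Example 3.2 (an affine problem).** Take $\bar\tau=0$, $P=0$ and $\omega_0=-1$. For $s>0$, let $\omega_s(t)=1$ if $|t-\sin^2(1/s)|<s$, and $\omega_s(t)=-1$ otherwise. The unique optimal control is given by (7), which forces $u_2=1$ on $[0,1]$.

For every $j$, the open intervals of centre $\sin^2(1/s)$ and radius $s<1/j$ cover $[0,1]$, so finitely many of them do. Listing these finite families in turn gives a sequence $s_k\to0$ such that, for every $t\in[0,1]$, $\omega_{s_k}(t)=1$ infinitely often. Along $\tau_k=(s_k,s_k)$, convergence to $\bar u$ thus fails almost everywhere on $[0,1]$. So the subsequence in item 5 is needed.

Both examples are unchanged if the delayed term $(t-2)_+u_2(t-\tau^2)$ is added to the cost.

These examples correspond to two steps in [1]. The first applies Visintin's theorem [15], which requires the weak limit to take extreme values, while $(C_1)$ guarantees this only for the terms of the sequence. The second passes from subsequences to the whole family, which is not valid for almost everywhere convergence.

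### 3.3. Positive Control Delays

Write $v=u(t-\tau^2)$.

**Example 3.3 ($(C_3)$ must be adapted).** Take $\bar\tau=(0,1)$, $\omega_0=0$, $\omega_s(t)=\operatorname{sign}\sin(t/s)$ and

$$P=u_2-u_1^2+e(t-1)(1-v_1^2).$$

Enlarge $Z$ by the curve $\{(t,0,\int_0^te):t\in[0,1]\}$. Assumption $(C_3)$ holds as written, because the last term of $P$ is present only for $t\in(1,2)$, when the dynamics do not depend on the control.

Apart from the $\Lambda$ term, the cost is the integral of

$$(t-1)_+u_2+u_2-u_1^2+e(t+\tau^2-1)(1-u_1^2).$$

The minimizers of this expression lie on the parabola. They include $(\pm1,1)$ for $t\le1$ and reduce to $0$ for $t\ge2$. We can minimize it pointwise and make $\Lambda$ vanish at the same time: on $[0,1]$, take $u_1=\omega_{\tau^1}$ if $\tau^1>0$ and $u_1=1$ if $\tau^1=0$. Hence solutions exist for all $\tau$, and they all satisfy $(C_1)$.

When $\tau^2=1$, optimality forces $|u_1|=1$ on $[0,1]$ and $u=0$ afterwards. At $\bar\tau$ this excludes the branch $x_2=0$ of $Z$. The solution is therefore unique, with $\bar x_2(1)=1/6$. For $\tau=(s,1)$, however, $x_2(1)=r(1,s)\to0$ as $s\to0^+$. The trajectories do not converge to $\bar x$.

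**Example 3.4 (the case $\bar T=\bar\tau^2$).** Take $\Delta=4$, $\bar\tau=(0,4)$, $P=u_2-u_1^2$ and a free final time. Add the state $\dot x_3=1-v_1$ with zero history, and let $M=\{x_1=4+x_2,\ |x|\le20\}$. Admissible final times lie in $[7/2,9/2]$. Let $\omega_0=0$. For $s>0$, let $\omega_s$ equal $1$ on $[0,s/8]$, vanish on $[s/4,1]$, and be affine in between.

The unique solution is given by (7) and $u_2=u_1^2$, with $T=4+r(1,\tau^1)$. Since $0<r(1,s)\le s/16$ for $s>0$, assumption $(C_1)$ holds. Every $(V_\tau)$ holds as before. At $\bar\tau$ we have $p_1=p_2=0$, and (5) gives $p_3=0$, so $(A_3)$ holds.

For $\tau=(s,4)$ with $s>0$, we have $u_1=1$ on $[0,T-4]$. Then $p=(0,0,-1)$ and $p^0=0$ satisfy (3)–(5). So there are abnormal lifts arbitrarily close to $\bar\tau$.

## 4. Conclusions

Under the assumptions of Theorem 2.1, the convergence of the adjoint vectors needs no analysis of the variations of the perturbed problems. The system is linearized along the reference solution only, and the rest is compactness together with Lemma A.5. The convergence of the controls is a separate matter, which holds in the cases given by items 4 and 5 and fails in general.

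## Appendix A. Proof of Theorem 2.1

### A.1. Relaxed Controls

Let $I=[0,b+1]$. A *relaxed control* is a measurable map $\mu$ from $I$ to the probability measures on $\Omega$, extended by $\delta_{\phi^2(t)}$ for $t<0$. An ordinary control $u$ is identified with $\delta_u$. For a function $g$ and a measure $\nu$ we write $g(\nu)=\int g\,d\nu$. We use two standard facts.

- *Compactness* [9, Chapter IV]. The set $\mathcal R$ of relaxed controls is compact and metrizable for the following convergence: $\mu_k\to\mu$ if $\int_Ig(t,\mu_k(t))\,dt\to\int_Ig(t,\mu(t))\,dt$ for all $g\in L^1(I;C(\Omega))$.
- *Selection* [16, Chapter 14]. Let $F(t,w)$ be measurable in $t$ and continuous in $w\in U$, with $U$ a compact subset of a Euclidean space, and let $N$ be closed. If the sets $\{w:F(t,w)\in N\}$ are nonempty, they have countably many measurable selections whose values are dense in them for each $t$.

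**Lemma A.1.** *If $\mu_k\to\mu$ in $\mathcal R$, $\theta_k\to\theta$ in $[0,\Delta]$ and $g_k\to g$ in $L^1(I;C(\Omega))$, then*

$$\int_Ig_k(t,\mu_k(t-\theta_k))\,dt\to\int_Ig(t,\mu(t-\theta))\,dt.$$

*Proof.* Extend $g_k$ and $g$ by zero outside $I$. The left side equals $\int g_k(s+\theta_k,\mu_k(s))\,ds$. Translations are continuous in $L^1$, so replacing $g_k(\cdot+\theta_k,\cdot)$ by $g(\cdot+\theta,\cdot)$ changes it by $o(1)$. It remains to use $\mu_k\to\mu$ for $s\ge0$ and $\mu_k=\mu$ for $s<0$. ∎

Multiply the $\tilde f_i$ by a smooth compactly supported function of $z$ which equals $1$ for $|x|,|y|\le b+1$. Then (1) and (2), with $\mu$ in place of $u$, define on all of $I$ a unique trajectory $x^{\tau,\mu}$ and an accumulated cost $c^{\tau,\mu}$. These functions have a common Lipschitz constant on $I$. They are those of the original system as long as $|x^{\tau,\mu}|\le b+1$.

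**Lemma A.2.** *The map $(\tau,\mu)\mapsto(x^{\tau,\mu},c^{\tau,\mu})\in C(I;\mathbb R^{n+1})$ is continuous.*

*Proof.* Let $(\tau_k,\mu_k)\to(\tau,\mu)$. By the Arzelà–Ascoli theorem, every subsequence of trajectories and costs has a uniformly convergent subsequence. Along it, the arcs $z_k$ also converge uniformly. Apply Lemma A.1 to $g_k(s,w)=\mathbf 1_{[0,t]}(s)\tilde f_i(s,z_k(s),w)$, with $\theta_k=0$ for $i=1$ and $\theta_k=\tau_k^2$ for $i=2$. The limit solves the integral equation for $(\tau,\mu)$, whose solution is unique. ∎

Given $\tau$, $\mu$ and $T$, put $\mathbf z(t)=(z(s))_{s\in\Theta}$ along $x^{\tau,\mu}$, and $\boldsymbol\mu(t)=\bigotimes_{s\in\Theta}\mu(s)$. Define

$$\Gamma(t)=\big\{\mathbf w\in\Omega^\Theta:\ G(\mathbf z(t),\boldsymbol\mu(t))-G(\mathbf z(t),\mathbf w)\in N\big\}.$$

Because the controls enter additively, $G(\mathbf z(t),\boldsymbol\mu(t))$ lists the velocities and running costs of $\mu$ at the times in $\Theta$. So $\Gamma(t)$ consists of the ordinary control values giving the same velocities at no greater running cost.

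**Lemma A.3.** *Assume $(V_\tau)$, $T\le b$ and $|x^{\tau,\mu}|\le b$ on $[0,T]$. Then some ordinary control $v$ generates $x^{\tau,\mu}$ on $[0,T]$ with cost at most $c^{\tau,\mu}(T)$. If only one control does so, then $\Gamma(t)=\{(v(s))_{s\in\Theta}\}$ for almost every $t$.*

*Proof.* The set $G(\mathbf z(t),\Omega^\Theta)+N$ is closed and convex, so it contains the average $G(\mathbf z(t),\boldsymbol\mu(t))$. Hence $\Gamma(t)\neq\emptyset$.

Let $t$ range over $[0,T]$ if $\tau^2=0$, and over $[0,T]\cap[0,\tau^2)$ otherwise. The sets $\Theta$ then partition $[0,T]$, and their cardinality is piecewise constant. Each measurable selection of $\Gamma$ thus defines a control on $[0,T]$ with the required properties. The last assertion follows from the existence of a countable dense family of selections. ∎

### A.2. Proof of the Main Result

Let $\operatorname{val}(\tau)$ be the infimum of the costs in $(\mathbf{OCP})_\tau$, equal to $+\infty$ if the problem is not controllable.

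#### A.2.1. Controllability

**Lemma A.4.** *If $\tau_k\to\bar\tau$, then $\limsup_k\operatorname{val}(\tau_k)\le\operatorname{val}(\bar\tau)$.*

*Proof.* Extend $\bar u$ to $I$ by the constant $\bar u(\bar T)$, and $\bar x$ as $x^{\bar\tau,\bar u}$. If the final time is free, $\bar x$ is differentiable at $\bar T$ by $(A_5)$, and we let $\sigma$ range over $[-1,1]$. If it is fixed, we take $\sigma=0$ and omit the terms containing $\sigma$.

*Linearization.* For $\nu\in\mathcal R$, put $f[\nu](t)=f_1(t,\bar z(t),\nu(t))+f_2(t,\bar z(t),\nu(t-\bar\tau^2))$. Let $A(t)$ and $B(t)$ be the derivatives in $x$ and $y$ of the right side of (1) along $(\bar x,\bar u)$. Define $\xi_\nu$, which is affine in $\nu$, by

$$\dot\xi(t)=A(t)\xi(t)+B(t)\xi(t-\bar\tau^1)+f[\nu](t)-f[\bar u](t),\qquad\xi=0\text{ on }[-\Delta,0].$$

Let $\mu=(1-\varepsilon)\delta_{\bar u}+\varepsilon\nu$. Passing from $\bar u$ to $\mu$ changes the right side of (1) by $\varepsilon$ times a function which is bounded and Lipschitz in $z$, uniformly in $\nu$. Gronwall's inequality gives $x^{\bar\tau,\mu}=\bar x+O(\varepsilon)$. Taylor's formula and Gronwall's inequality then give $x^{\bar\tau,\mu}=\bar x+\varepsilon\xi_\nu+o(\varepsilon)$ on $I$. Since the $\xi_\nu$ are equi-Lipschitz, we obtain, uniformly in $\nu$ and $\sigma$,

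$$\begin{aligned}x^{\bar\tau,\mu}(\bar T+\varepsilon\sigma)&=\bar x(\bar T)+\varepsilon\big(\xi_\nu(\bar T)+\sigma\dot{\bar x}(\bar T)\big)+o(\varepsilon),\\ c^{\bar\tau,\mu}(\bar T+\varepsilon\sigma)&=\operatorname{val}(\bar\tau)+O(\varepsilon).\end{aligned}\tag{8}$$

*Use of normality.* Let $Q$ be the set of vectors $\xi_\nu(\bar T)+\sigma\dot{\bar x}(\bar T)$, where $\nu$ is a finite convex combination $\sum\lambda_i\delta_{v_i}$ of ordinary controls. It is convex and contains $0$. We claim that $0$ is an interior point.

Otherwise some $\psi\ne0$ satisfies $\langle\psi,\cdot\rangle\le0$ on $Q$. Solve (3) along the reference process with $p^0=0$ and $p(\bar T)=\psi$, and integrate the derivative of $\langle p,\xi_v\rangle$. The terms in $A$ cancel, and those in $B$ cancel after a shift by $\bar\tau^1$. Shifting the $f_2$ term by $\bar\tau^2$, we find for every ordinary control $v$

$$0\ge\langle\psi,\xi_v(\bar T)\rangle=\int_0^{\bar T}\langle p,f[v]-f[\bar u]\rangle\,dt=\int_0^{\bar T}\big(K(t,v(t))-K(t,\bar u(t))\big)\,dt.$$

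Taking $v$ constant on an arbitrary measurable set and equal to $\bar u$ elsewhere gives (4). If the final time is free, taking $\nu=\delta_{\bar u}$ and $\sigma=\pm1$ gives (5). So $(p,0)$ is an abnormal lift, contrary to $(A_3)$. This proves the claim.

Thus $Q$ contains a simplex with $0$ in its interior. Barycentric coordinates give a closed ball $\mathcal B$ of centre $0$ and radius $\rho>0$, and an affine map $a\mapsto(\nu_a,\sigma_a)$ on $\mathcal B$, such that

$$\xi_{\nu_a}(\bar T)+\sigma_a\dot{\bar x}(\bar T)=a.$$

*Fixed point.* Fix $\varepsilon<\min(1,\bar T)$ so small that the $o(\varepsilon)$ term in (8) has norm at most $\varepsilon\rho/2$, and that the trajectories in (8) satisfy $|x|\le b+\frac12$ up to time $\bar T+\varepsilon$. Write

$$\mu_a=(1-\varepsilon)\delta_{\bar u}+\varepsilon\nu_a=\sum_{i=0}^l\lambda_i(a)\delta_{v_i},$$

with fixed ordinary controls $v_i$ and continuous weights $\lambda_i$. Cut each interval $[j/k,(j+1)/k)$ into consecutive pieces of lengths $\lambda_i(a)/k$, and let $v_{k,a}$ equal $v_i$ on the $i$-th piece.

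The ordinary control $v_{k,a}$ depends continuously on $a$ in $L^1$, hence in $\mathcal R$. If $a_k\to a$, the indicator of the union of the $i$-th pieces converges weakly star to $\lambda_i(a)$, so $v_{k,a_k}\to\mu_a$ in $\mathcal R$. By Lemma A.2 and the compactness of $\mathcal B$, the trajectory and cost of $(\tau_k,v_{k,a})$ converge to those of $(\bar\tau,\mu_a)$, uniformly on $I$ and in $a$. For large $k$, the continuous map

$$a\mapsto a-\varepsilon^{-1}\Big(x^{\tau_k,v_{k,a}}(\bar T+\varepsilon\sigma_a)-\bar x(\bar T)\Big)$$

therefore sends $\mathcal B$ into itself, and it has a fixed point by Brouwer's theorem. The corresponding process ends at $\bar x(\bar T)\in M$ and satisfies $|x|\le b+1$, so it is admissible for $(\mathbf{OCP})_{\tau_k}$. By (8), $\limsup_k\operatorname{val}(\tau_k)\le\operatorname{val}(\bar\tau)+O(\varepsilon)$. Let $\varepsilon\to0$. ∎

In particular, $(\mathbf{OCP})_\tau$ is controllable for $\tau$ near $\bar\tau$.

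#### A.2.2. Existence of Optimal Controls

Suppose that $(\mathbf{OCP})_\tau$ is controllable and that $(V_\tau)$ holds. Along a subsequence of a minimizing sequence, the final times converge to some $T\le b$ and the controls to some $\mu\in\mathcal R$. By Lemma A.2, we have $x^{\tau,\mu}(T)\in M$, $|x^{\tau,\mu}|\le b$ on $[0,T]$ and $c^{\tau,\mu}(T)=\operatorname{val}(\tau)$. Lemma A.3 then provides a solution. This proves item 1.

#### A.2.3. Convergence of Trajectories and Controls

Let $(T_k,x_k,u_k)$ solve $(\mathbf{OCP})_{\tau_k}$, with $\tau_k\to\bar\tau$. The convergences in items 3 and 5 are topological, so it suffices to obtain them along a subsequence of any given subsequence. We may thus assume that $T_k\to T$ and $u_k\to\mu$ in $\mathcal R$.

By Lemmas A.2 and A.4, we have $x^{\bar\tau,\mu}(T)\in M$, $|x^{\bar\tau,\mu}|\le b$ on $[0,T]$ and $c^{\bar\tau,\mu}(T)\le\operatorname{val}(\bar\tau)$. Every control with the properties stated in Lemma A.3 is therefore optimal. By $(A_2)$,

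$$T=\bar T,\qquad x^{\bar\tau,\mu}=\bar x\text{ on }[0,\bar T],\qquad\Gamma(t)=\{(\bar u(s))_{s\in\Theta}\}\ \text{ for a.e. }t.\tag{9}$$

Hence $x_k\to\bar x$ uniformly. The derivatives are bounded, so they converge weakly star.

If the problem is affine, the barycentre of $\mu(t)$ is an ordinary control with the same trajectory and cost as $\mu$. It therefore equals $\bar u$, which gives $u_k\to\bar u$ weakly star. If $\bar u(t)$ is an extreme point, the only probability measure on $\Omega$ with that barycentre is $\delta_{\bar u(t)}$. Testing $u_k\to\mu$ with $g(t,w)=\mathbf 1_{[0,\bar T]}(t)|w-\bar u(t)|$ then gives convergence in $L^1$. This is the usual Young measure argument for Visintin's theorem [15, 17], and it proves item 5.

#### A.2.4. Convergence of the Adjoint Vectors

The following finite-dimensional lemma is proved in Appendix B.

**Lemma A.5.** *Let $U$ be a compact metric space, $N\subseteq\mathbb R^l$ a closed convex cone, and $\ell$ a linear form with $\ell\le0$ on $N$. Let $G:\mathbb R^d\times U\to\mathbb R^l$ and $\partial_zG$ be continuous, with $G(z,U)+N$ convex for all $z$ near $\bar z$. Put $\mathcal H=\ell\circ G$, and let $\nu$ be a probability measure carried by the maximizers of $\mathcal H(\bar z,\cdot)$. Suppose that $\bar w$ is the only point of $U$ with $G(\bar z,\nu)-G(\bar z,\bar w)\in N$. Then $\bar w$ maximizes $\mathcal H(\bar z,\cdot)$, and*

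$$\partial_z\mathcal H(\bar z,\bar w)=\partial_z\mathcal H(\bar z,\nu).$$

Let $(q_k,q_k^0)$ be any lift of $(T_k,x_k,u_k)$, normal or not. Gronwall's inequality, applied backwards to (3), bounds $\sup|q_k|$ by a constant times $|q_k(T_k)|+|q_k^0|$. This quantity is therefore nonzero, and we normalize it to $1$. The $q_k$ are then bounded and equi-Lipschitz. Along a subsequence, $(q_k,q_k^0)$ converges uniformly to a pair $(q,q^0)\neq0$ with $q^0\le0$.

We show that $(q,q^0)$ is a lift of $(\bar T,\bar x,\bar u)$. Below, $K$ is computed from $\bar\tau$, $\bar T$, $\bar x$ and $(q,q^0)$, and $K_k$ from the $k$-th extremal.

*The relaxed limit.* Lemma A.1 allows us to pass to the limit in (3). Thus $(q,q^0)$ satisfies (3) along $\bar x$, with $H_x$ and $H_y$ evaluated at $\mu$ instead of $\bar u$.

The $K_k$ are uniformly bounded, and $K_k(t,\cdot)\to K(t,\cdot)$ uniformly on $\Omega$ for every $t\in[0,\bar T)$ other than $\bar T-\bar\tau^2$. Apply Lemma A.1 to

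$$g_k(t,w)=\mathbf 1_{[0,T_k]}(t)\Big(\max_\Omega K_k(t,\cdot)-K_k(t,w)\Big)\ge0.$$

By (4), $g_k(t,u_k(t))=0$ almost everywhere. It follows that, for almost every $t\in[0,\bar T]$, the measure $\mu(t)$ is carried by the maximizers of $K(t,\cdot)$.

*Return to the ordinary control.* For almost every $t$, this last property holds at all $s\in\Theta$, and (9) holds. Fix such a $t$ and set

$$\mathcal H(\mathbf z,\mathbf w)=\sum_{s\in\Theta}\big\langle(q(s),q^0),G_s(\mathbf z,\mathbf w)\big\rangle.$$

The linear form applied to $G$ here is nonpositive on $N$, since $q^0\le0$. At $\mathbf z=\mathbf z(t)$, the function $\mathcal H$ equals $\sum_{s\in\Theta}K(s,w_s)$ plus a term independent of $\mathbf w$. So $\boldsymbol\mu(t)$ is carried by its maximizers.

By $(V_{\bar\tau})$ and (9), Lemma A.5 applies with $U=\Omega^\Theta$, $\nu=\boldsymbol\mu(t)$ and $\bar w=(\bar u(s))_{s\in\Theta}$. Its first conclusion is (4) for $\bar u$ at each $s\in\Theta$. Since $\partial_{z_s}\mathcal H=(H_x(s),H_y(s))$, its second conclusion says that $H_x(s)$ and $H_y(s)$ are the same for $\mu$ and for $\bar u$. Hence (3) also holds for $\bar u$.

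*Free final time.* Consider any process and pair satisfying (4), with $T>\tau^2$ and $u$ continuous at $T$ and $T-\tau^2$. Put $m(t)=\max_\Omega h_1(t,\cdot)$. Then

$$H(T)=m(T)-m(T-\tau^2)+\max_{w\in\Omega}\big(h_1(T-\tau^2,w)+h_2(T,w)\big).\tag{10}$$

For $\tau^2=0$, this follows by letting $t\uparrow T$ in (4). For $\tau^2>0$, we take three one-sided limits in (4):

- As $t\uparrow T$, we find that $u(T)$ attains $m(T)$.
- As $t\downarrow T-\tau^2$, we find that $u(T-\tau^2)$ attains $m(T-\tau^2)$.
- As $t\uparrow T-\tau^2$, we find that $u(T-\tau^2)$ attains the last maximum in (10).

Together these give (10).

If $\bar T>\bar\tau^2$, then by $(A_5)$ formula (10) applies to the $k$-th extremal for large $k$, and also to the limit. Its right side does not contain the control and converges as $k\to\infty$. So (5) passes to the limit.

If $\bar T<\bar\tau^2$, use instead $H(T)=m(T)+h_2(T,\phi^2(T-\tau^2))$. This also passes to the limit, because $\phi^2$ is continuous at $\bar T-\bar\tau^2$ by $(A_5)$.

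*Conclusion.* The pair $(q,q^0)$ is a lift of $(\bar T,\bar x,\bar u)$. By $(A_3)$, it is a positive multiple of $(\bar p,-1)$. Hence, along the subsequence, $q_k^0<0$ for large $k$ and $q_k/|q_k^0|\to\bar p$ uniformly. In particular there is no sequence of abnormal lifts with $\tau_k\to\bar\tau$, which is item 2. Applying the result to the lifts $(p_k,-1)$ completes item 3.

Finally, compute $K_k$ and $K$ from $(p_k,-1)$ and $(\bar p,-1)$. By item 3, for almost every $t$, $K_k(t,\cdot)\to K(t,\cdot)$ uniformly along the whole sequence, and $u_k(t)$ maximizes $K_k(t,\cdot)$ for large $k$. Every cluster point of $u_k(t)$ then maximizes $K(t,\cdot)$, which gives item 4. ∎

## Appendix B. Proof of Lemma A.5

Since $\ell\le0$ on $N$, we have $\mathcal H(\bar z,\bar w)\ge\mathcal H(\bar z,\nu)=\max_U\mathcal H(\bar z,\cdot)$. This is the first assertion.

Fix $\zeta\in\mathbb R^d$ and put $z_\varepsilon=\bar z+\varepsilon\zeta$ for small $\varepsilon>0$. The closed convex set $G(z_\varepsilon,U)+N$ contains $G(z_\varepsilon,\nu)$, so there is $w_\varepsilon\in U$ with

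$$G(z_\varepsilon,\nu)-G(z_\varepsilon,w_\varepsilon)\in N.$$

As $\varepsilon\to0$, every cluster point of $w_\varepsilon$ satisfies the same relation at $\bar z$. Therefore $w_\varepsilon\to\bar w$.

Applying $\ell$ gives $\mathcal H(z_\varepsilon,w_\varepsilon)\ge\mathcal H(z_\varepsilon,\nu)$, while maximality gives $\mathcal H(\bar z,w_\varepsilon)\le\mathcal H(\bar z,\nu)$. Subtracting,

$$\mathcal H(z_\varepsilon,w_\varepsilon)-\mathcal H(\bar z,w_\varepsilon)\ \ge\ \mathcal H(z_\varepsilon,\nu)-\mathcal H(\bar z,\nu).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. The continuity of $\partial_z\mathcal H$ yields $\partial_z\mathcal H(\bar z,\bar w)\,\zeta\ge\partial_z\mathcal H(\bar z,\nu)\,\zeta$. Replacing $\zeta$ by $-\zeta$ gives equality. ∎
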